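# How Much Can Flexibility Change a Locality and Globality Preserving Projection?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible locality and globality preserving projection (FLGPP) relaxes the linear constraint of trace ratio LPP by a penalty with parameter γ. We determine how much this relaxation can change the learned projection when the variance is unweighted. First, the flexible and rigid methods have the same optimal projections on all data if and only if the graph Laplacian has at most two distinct nontrivial eigenvalues. The graphs described in the original experiments all have this property. Second, let d be the data dimension, and let ν count the nontrivial eigenvalues with each multiplicity capped at d. For every graph with ν ≥ 6d and every reduced dimension m < d, we construct whitened data whose optimal subspace jumps by a right angle Ω(dν) times as γ varies. We prove a matching O(dν) bound for whitened data, and for all full-rank data when m = 1. Third, for all full-rank data and all m, the number of breaks in the solution path is polynomial in d and the number of distinct eigenvalues. This last proof counts the real zeros of a sum of eigenvalues by averaging Wronskians over all orderings of the spectrum.

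## 1 Introduction

Graph based projection methods seek a linear map under which adjacent vertices stay close. Locality Preserving Projections (LPP) [4] and its trace ratio version (TLPP) [12] require the embedding to be exactly linear in the data. Flexible methods [13,5] only penalize its distance from a linear one. Nie, Cai and Huang [11] applied this idea to TLPP, obtained FLGPP, and solved it by Newton's method. They fixed the penalty at γ = 0.1 and reported higher accuracy than TLPP on six data sets.

Only the projection matrix is used on new data. Any benefit of flexibility must therefore come from a change in this matrix. This raises two questions: on which graphs does the projection depend on γ at all, and how complicated can the dependence be?

The second question has been answered for several convex models. The regularization paths of the support vector machine [2] and the Lasso [9] can have exponentially many pieces. For nonconvex models, general algebraic methods [1] give bounds that are exponential in the number of model parameters. Passing to eigenvalues does not by itself avoid this, because a sum of m eigenvalues of a d × d matrix can have algebraic degree $\binom dm$. We know of no earlier bounds specific to flexible projections.

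In this paper we answer both questions for the unweighted variance.

1. Flexibility has no effect, whatever the data, exactly when the Laplacian has at most two distinct nontrivial eigenvalues (Theorem 1). This covers the experimental protocol of [11].
2. On every graph with ν ≥ 6d, the largest number of breaks in the path over whitened data is Θ(dν) (Theorems 3 and 4). For a graph with n > 6d vertices and simple spectrum, this is Θ(nd).
3. For full-rank data, the number of breaks is always polynomial (Theorem 5). So the exponential examples for the Lasso and the support vector machine have no counterpart here.

Our construction starts from Tverberg's theorem, used as Knill, Laflamme and Viola [7] used it to build quantum codes. Counting eigenvalue crossings by a discriminant is classical (see [15]), and so is counting zeros by Wronskians [14,17,8]. To the latter method we add an averaging step. It produces Wronskians with few zeros even when their algebraic degree is exponential.

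## 2 Flexible Projections Revisit

### 2.1 Review of the Rigid and Flexible Methods

Let $X\in\mathbb R^{d\times n}$ be the data matrix and let $1\le m<d$. The Laplacian $L$ is symmetric with $L\mathbf 1=\mathbf 0$, and negative edge weights are allowed. Throughout the paper we take $Q=I$ in the notation of [11], so that $L_q=I-\frac1n\mathbf 1\mathbf 1^T$. For regular graphs of positive degree, the choice $Q=D$ only rescales the objectives.

Both methods are shift invariant, so we assume $X\mathbf 1=\mathbf 0$. We call the data *whitened* if $XX^T=I$.

Over matrices $W\in\mathbb R^{d\times m}$ with $W^TW=I$, TLPP minimizes

$$r(W)=\frac{Tr(W^TXLX^TW)}{Tr(W^TXX^TW)},\tag{1}$$

and FLGPP, which is problem (18) of [11], minimizes

$$\phi_\gamma(W)=\inf_F\frac{Tr(F^TLF)+\gamma\|X^TW-F\|_F^2}{Tr(F^TL_qF)},\qquad\gamma>0.\tag{2}$$

Both objectives depend only on the column space of $W$.

From now on $L$ is regarded as an operator on $\mathbf 1^\perp$. Its distinct eigenvalues there are $\mu_1<\dots<\mu_k$, with multiplicities $n_1,\dots,n_k$. We call them the *nontrivial* eigenvalues, and define

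$$\nu=\sum_{j=1}^k\min(n_j,d).\tag{3}$$

A *dominant subspace* of a symmetric matrix is spanned by orthonormal eigenvectors for its m largest eigenvalues. It is unique exactly when the m-th and (m+1)-th largest eigenvalues differ.

### 2.2 The Solution Path

We first eliminate $F$. Centering $F$ cannot increase the ratio in Eq. (2). Suppose $Y=X^TW\ne0$, and let $y=\mathrm{vec}(Y)/\|Y\|_F$. Replacing a centered $F$ by $F/t$ turns the ratio into

$$\frac{Tr(F^TLF)+\gamma\|tY-F\|_F^2}{\|F\|_F^2}.$$

Taking the infimum over $t\neq0$, and then over $F$, gives

$$\phi_\gamma(W)=\gamma+\lambda_{\min}(I_m\otimes L-\gamma yy^T).\tag{4}$$

Now let $X$ have rank d. For $\rho<\mu_1$, denote

$$S(\rho)=X(L-\rho I)^{-1}X^T,\qquad G_W(\rho)=\frac{Tr(W^TS(\rho)W)}{Tr(W^TXX^TW)},\qquad G(\rho)=\max_WG_W(\rho).\tag{5}$$

The next lemma combines the secular equation for a rank-one update [3] with the usual optimality condition for trace ratios [10]. It reparametrizes the equation $g(\lambda)=0$ of [11].

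**Lemma 1.** *Let $X$ have rank d. The map $\rho\mapsto1/G(\rho)$ is a decreasing homeomorphism from $(-\infty,\mu_1)$ onto $(\gamma_0,\infty)$ for some $\gamma_0\ge0$. At $\gamma=1/G(\rho)$, the optimal subspaces of FLGPP are the dominant subspaces of*

$$S(\rho)-\sigma XX^T,\qquad\sigma=G(\rho).\tag{6}$$

*This $\sigma$ is the only value for which the m largest eigenvalues of $S(\rho)-\sigma XX^T$ sum to zero. If $0<\gamma\le\gamma_0$, then $\phi_\gamma$ is constant.*

**Proof:** Each $G_W$ is positive and strictly increasing, and $G_W(\rho)\le1/(\mu_1-\rho)$. By compactness, $G$ is continuous and has the same properties. This proves the first claim.

The matrix $I_m\otimes(L-\rho I)-\gamma yy^T$ is congruent to $I-\gamma zz^T$, where $\|z\|^2=G_W(\rho)$. By Eq. (4), $\phi_\gamma(W)-\gamma-\rho$ therefore has the sign of $1-\gamma G_W(\rho)$. So at $\gamma=1/G(\rho)$, the minimizers of $\phi_\gamma$ are the maximizers of $G_W(\rho)$.

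These are the matrices at which $Tr\,W^T(S(\rho)-G(\rho)XX^T)W$ attains its maximum, which is zero. They span the dominant subspaces of (6). The sum of the m largest eigenvalues is strictly decreasing in $\sigma$, which gives uniqueness.

If $\gamma\le\gamma_0$, the sign above is positive for all $W$ and all $\rho<\mu_1$. Since Eq. (4) gives $\phi_\gamma\le\gamma+\mu_1$, we get $\phi_\gamma\equiv\gamma+\mu_1$. □

For whitened data, the optimal subspaces are thus the dominant subspaces of $S(\rho)$.

We call $\gamma>\gamma_0$ a *tie* if the optimal subspace is not unique. A *break* is a connected component of the set of ties. By Lemma 1 this set is closed in $(\gamma_0,\infty)$, and outside it the optimal subspace varies continuously.

## 3 Graphs on Which Flexibility Has No Effect

**Theorem 1.** *Fix a graph and any $\gamma>0$.*

*(a) If $k\le2$, then for all d, m and $X$, of any rank, $\phi_\gamma(W)$ is a strictly increasing function of $r(W)$ wherever $r(W)$ is defined. So FLGPP and TLPP rank these projections in the same order.*

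*(b) If $k\ge3$, there are whitened data with $d=2$ and $m=1$ on which the optimal subspaces of the two methods are unique and orthogonal.*

**Proof:** (a) If $k=1$, both objectives equal $\mu_1$. Let $k=2$. Write $y=\sqrt\theta\,y_1+\sqrt{1-\theta}\,y_2$, where $y_j$ is a unit eigenvector of $I_m\otimes L$ for $\mu_j$. Then $r(W)=\theta\mu_1+(1-\theta)\mu_2$.

The span of $y_1,y_2$ is invariant under the matrix in Eq. (4). The smaller eigenvalue on this span is at most $\mu_1$, and all eigenvalues on its orthogonal complement are at least $\mu_1$. Solving the 2 × 2 eigenproblem gives

$$\phi_\gamma(W)=\frac12\Big(\mu_1+\mu_2+\gamma-\sqrt{(\mu_2-\mu_1)^2+\gamma^2+2\gamma\big(\mu_1+\mu_2-2r(W)\big)}\Big),\tag{7}$$

which is strictly increasing in $r(W)$.

(b) Let $u_1,u_2,u_3$ be unit eigenvectors for $\mu_1,\mu_2,\mu_3$. Let the rows of $X$ be $u_2$ and $\sqrt\theta\,u_1+\sqrt{1-\theta}\,u_3$, with $0<\theta<1$. The data are whitened, and both $XLX^T$ and $S(\rho)$ are diagonal. The equation $\gamma S_{22}(\rho)=1$ has a unique solution $\rho<\mu_1$, which depends continuously on $\theta$.

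Define $\theta_0$ by $\theta_0\mu_1+(1-\theta_0)\mu_3=\mu_2$. At $\theta_0$, strict convexity of $\mu\mapsto1/(\mu-\rho)$ gives $S_{22}(\rho)>S_{11}(\rho)$. This remains true for $\theta$ slightly below $\theta_0$, so FLGPP selects the second coordinate. For such $\theta$ we have $(XLX^T)_{22}>\mu_2=(XLX^T)_{11}$, so TLPP selects the first. □

## 4 Data with a Complicated Solution Path

We first show that a graph with enough eigenvalues can imitate any symmetric matrix polynomial. We then construct a matrix polynomial with many crossings at the top of its spectrum.

### 4.1 Realizing a Matrix Polynomial

Fix orthonormal eigenvectors $u_1,\dots,u_\nu$ of $L$, of which $\min(n_j,d)$ belong to $\mu_j$. Denote the eigenvalue of $u_i$ by $\lambda_i$.

We use Tverberg's theorem [16]: a list of at least $(q-1)(K+1)+1$ points of $\mathbb R^K$, with repetitions allowed, can be partitioned into q parts whose convex hulls have a common point.

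**Lemma 2.** *Let $K\ge1$ and $\nu\ge2d(K+1)$. There are probability vectors $p_1,\dots,p_d$ on $\{1,\dots,\nu\}$ with disjoint supports such that*

*(i) $\sum_ip_a(i)\lambda_i^j$ is independent of $a$ for $0\le j\le K$;*

*(ii) each support contains indices of at least $K+1$ distinct eigenvalues.*

**Proof:** Apply Tverberg's theorem with $q=2d$ to the points $(\lambda_i,\dots,\lambda_i^K)$. We obtain 2d probability vectors with disjoint supports and equal moments up to order K. Each induces a distribution on $\{\mu_1,\dots,\mu_k\}$. No distribution is induced more than d times, because each eigenvalue has at most d indices.

List the vectors so that equal distributions are consecutive. Let $p_a$ be the average of the $a$-th and the $(a+d)$-th. These two induce different distributions, whose difference annihilates all polynomials of degree at most K. By the Vandermonde determinant, the difference is supported on at least $K+2$ eigenvalues. □

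**Theorem 2.** *Let $\ell\ge1$, $\nu\ge2d(\ell+2)$ and $\gamma^*>\mu_k-\mu_1$. Let $B(t)$ be a symmetric d × d matrix polynomial of degree at most $\ell$. For every m and every $\epsilon>0$, there exist*

- *whitened data $X$,*
- *a continuous, strictly decreasing map $\gamma:[-1,1]\to(\gamma^*-\epsilon,\gamma^*+\epsilon)$, and*
- *an analytic symmetric matrix $\tilde B(t)$ with $\|\tilde B(t)-B(t)\|\le\epsilon$ on $[-1,1]$,*

*such that the optimal subspaces at $\gamma(t)$ are the dominant subspaces of $\tilde B(t)$. If $B$ is block diagonal, then $\tilde B$ can be taken block diagonal with the same blocks.*

**Proof:** Apply Lemma 2 with $K=\ell+1$. For $0\le j\le K$, the number $e_j(\rho)=\sum_ip_a(i)(\lambda_i-\rho)^j$ does not depend on $a$. For $\rho<\mu_1$, the ratio $e_K/e_{K-1}$ is continuous and lies in $[\mu_1-\rho,\mu_k-\rho]$. Hence it equals $\gamma^*$ at some $\rho^*<\mu_1$.

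Let $X_0$ have the rows

$$x_a=\sum_i\sqrt{p_a(i)(\lambda_i-\rho^*)^K/e_K(\rho^*)}\;u_i,\qquad a=1,\dots,d.$$

Denote $R=(L-\rho^*I)^{-1}$ and $M_j(X)=XR^jX^T$. Since the supports are disjoint,

$$M_j(X_0)=c_jI,\qquad c_j=e_{K-j}(\rho^*)/e_K(\rho^*),\qquad0\le j\le K.\tag{8}$$

In particular, $c_0=1$ and $c_1=1/\gamma^*$.

The $d(K+1)$ vectors $R^jx_a$, $0\le j\le K$, are linearly independent. This follows from the disjoint supports, property (ii) and the Vandermonde determinant. So we can prescribe all the matrices $YR^jX_0^T$ arbitrarily by choosing $Y$ with rows in the span of these vectors.

The derivative of $M_j$ at $X_0$ is $Y\mapsto YR^jX_0^T+X_0R^jY^T$. Thus the derivative of $(M_0,\dots,M_K)$ is onto the space of $(K+1)$-tuples of symmetric matrices. By the implicit function theorem, every tuple close enough to (8) is attained by centered data.

Write $B(t)=\sum_{j=0}^\ell B_jt^j$. For a small fixed $c>0$ and every $\eta\in(0,1]$, there is therefore a centered $X$ with

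$$M_0(X)=I,\qquad M_{j+1}(X)=c_{j+1}I+c\,\eta^{\ell-j}B_j\quad(0\le j\le\ell).\tag{9}$$

This $X$ is whitened, so $\|M_j(X)\|\le(\mu_1-\rho^*)^{-j}$ for all $j$. Expanding the resolvent gives, uniformly for $|t|\le1$ as $\eta\to0$,

$$S(\rho^*+\eta t)=\sum_{j\ge0}(\eta t)^jM_{j+1}(X)=\Big(\sum_{j=0}^\ell c_{j+1}(\eta t)^j\Big)I+c\,\eta^\ell\big(B(t)+O(\eta)\big).\tag{10}$$

Let $\tilde B(t)$ be the last bracket, and let $\gamma(t)=1/G(\rho^*+\eta t)$. Lemma 1 identifies the optimal subspaces as claimed. Since $\ell\ge1$, the matrix (10) is $c_1I+O(\eta)$, so $\gamma(t)\to\gamma^*$ uniformly. It remains to take $\eta$ small.

If $B$ is block diagonal, solve Eq. (9) separately for each block, with the same $c$ and $\eta$. For the rows of a block, use only the $u_i$ in the supports of the $p_a$ of that block. The spaces used by different blocks are orthogonal and invariant under $L$. So $XX^T$ and $S(\rho)$ are exactly block diagonal. □

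For example, $B$ can interpolate any $\ell+1$ orthogonal projectors of rank m. The path then visits these prescribed subspaces in order, to any desired accuracy.

### 4.2 A Matrix Polynomial with Many Crossings

Interpolation alone gives about $\ell$ changes of subspace. The next lemma gains a factor quadratic in the size of the matrix.

**Lemma 3.** *Let $p\ge0$ and $\ell\ge1$. There are symmetric matrix polynomials $B^{(1)},B^{(2)}$ of size $2p+1$ and degree at most $\ell$, whose largest eigenvalues are simple on $[-1,1]$, such that*

$$\lambda_{\max}(B^{(2)}(t))-\lambda_{\max}(B^{(1)}(t))\tag{11}$$

*takes nonzero values of alternating sign at points $t_1<\dots<t_N$ of $[-1,1]$, where $N-1\ge(p+1)^2\ell/4$.*

**Proof:** For $p=0$, take zero and the Chebyshev polynomial of degree $\ell$. Let $p\ge1$, and define

$$\Lambda(u)=\mathrm{diag}(1,\dots,p+1,\;u+1,\dots,u+p),\qquad C(u)=\Lambda(u)+\mathbf 1\mathbf 1^T.$$

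*Step 1: all eigenvalues of $C(u)$ are simple for real $u$.* A multiple eigenvalue $s$ would have an eigenvector orthogonal to $\mathbf 1$, so $s=\Lambda_{ii}$ for some $i$. Row $i$ of the equation $Cv=sv$ would then give $\mathbf 1^Tv=0$ for every eigenvector $v$ of $s$. The eigenspace would lie in $\ker(\Lambda-sI)\cap\mathbf 1^\perp$. This space has dimension at most one, because no diagonal entry of $\Lambda$ occurs more than twice.

Hence the ordered eigenvalues $s_1(u)<\dots<s_{2p+1}(u)$ are analytic on $\mathbb R$.

*Step 2: a polynomial in $(u,s)$ that vanishes on the graph of one $s_j$ vanishes on all these graphs.* By Rellich's theorem [6, Ch. II], the eigenvalues of the symmetric pencil

$$zC(1/z)=\mathrm{diag}(0_{p+1},I_p)+zC(0)$$

can be labeled so as to be analytic at $z=0$. Their derivatives there are the eigenvalues $\alpha_1<\dots<\alpha_{p+1}$ and $\beta_1<\dots<\beta_p$ of the two diagonal blocks of $C(0)$. These inequalities are strict by the argument of Step 1.

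For large $|u|$, the eigenvalues of $C(u)$ are therefore given by convergent Laurent series $\alpha_i+O(1/u)$ and $u+\beta_a+O(1/u)$. The first group lies below the second near $+\infty$, and above it near $-\infty$. So the series that equals $s_j$ near $+\infty$ equals $s_{j+p}$ near $-\infty$, with indices modulo $2p+1$.

By analyticity, a polynomial that vanishes on the graph of $s_j$ also vanishes on that of $s_{j+p}$. The claim follows because $\gcd(p,2p+1)=1$.

*Step 3: independent products of eigenvector entries.* The largest eigenvalue $s=s_{2p+1}(u)$ exceeds every diagonal entry of $\Lambda(u)$. It has the eigenvector $v=(sI-\Lambda)^{-1}\mathbf 1$, with entries

$$v_i=\frac1{s-i}\quad(1\le i\le p+1),\qquad v'_a=\frac1{s-u-a}\quad(1\le a\le p).$$

Suppose that $\sum_{i,a}c_{ia}v_iv'_a\equiv0$ for constants $c_{ia}$. Clearing denominators gives a polynomial in $(u,s)$ of degree at most $2p-1$ in $s$. By Step 2 it has $2p+1$ roots for every real $u$, so it is the zero polynomial.

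The relation thus holds with $s$ and $s-u$ as independent variables. Taking residues in both gives $c_{ia}=0$. So the $p(p+1)$ analytic functions $v_i(u)v'_a(u)$ are linearly independent.

*Step 4: perturbation.* Put $B^{(1)}(t)=C(t^\ell)$. The $N=p(p+1)\ell$ functions

$$t^jv_i(t^\ell)v'_a(t^\ell),\qquad0\le j<\ell,$$

are linearly independent on $[-1,1]$. Indeed, grouping Taylor exponents modulo $\ell$ splits any relation among them into relations excluded by Step 3.

Hence their evaluation matrix is nonsingular at some points $t_1<\dots<t_N$, and some linear combination takes the value $(-1)^h$ at $t_h$. This combination equals $v^TB'(t)v$ for a symmetric matrix polynomial $B'$ of degree less than $\ell$.

Put $B^{(2)}=B^{(1)}+\tau B'$ with $\tau>0$ small. Its largest eigenvalue is simple on $[-1,1]$. By first-order perturbation, (11) equals $\tau(-1)^h/\|v\|^2+O(\tau^2)$ at $t_h$. Finally, $N-1\ge N/2\ge(p+1)^2\ell/4$. □

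### 4.3 The Lower Bound

**Theorem 3.** *Let $1\le m<d$, and let the graph satisfy $\nu\ge6d$. Let $\mathcal I$ be any nonempty open subinterval of $(\mu_k-\mu_1,\infty)$. There are whitened data with at least $d\nu/2048$ breaks in $\mathcal I$, at each of which the optimal subspace jumps by a principal angle of 90°.*

*Moreover, there are points $a,b\in\mathbb R^d$ such that $\|W^Ta\|-\|W^Tb\|$ changes sign at least $d\nu/2048$ times along the path.*

**Proof:** Assume first that $m\le d/2$. Put

$$\ell=\lfloor\nu/(2d)\rfloor-2,\qquad p=\lfloor(d-m-1)/4\rfloor.$$

Then $\ell\ge1$, $\ell\ge\nu/(8d)$ and $p+1\ge d/8$. With the matrices of Lemma 3 and a large constant $\beta$, define

$$B(t)=\mathrm{diag}\big(B^{(1)}(t),\;B^{(2)}(t),\;\beta I_{m-1},\;-\beta I_{d-m-4p-1}\big).$$

Apply Theorem 2 with $\gamma^*\in\mathcal I$ and a small $\epsilon$. A dominant subspace of $\tilde B(t)$ is spanned by the third block and one top eigenvector of the direct sum of the first two blocks.

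The largest eigenvalues of these two blocks are still simple, and hence analytic. Their difference still alternates in sign at the points $t_h$. So between consecutive points $t_h$ there is an isolated tie at which the top eigenvector passes from one block to the other. The number of these ties is at least

$$(p+1)^2\ell/4\ge d^2\ell/256\ge d\nu/2048.$$

Choose unit vectors $a$ and $b$ in the first and second block, respectively, that are not orthogonal to the top eigenvector of their block at any $t_h$. Then $\|W^Ta\|^2-\|W^Tb\|^2$ alternates in sign at the $t_h$.

If $m>d/2$, build $B$ for the reduced dimension $d-m$, and apply Theorem 2 to $-B$. The optimal subspaces are then the orthogonal complements of subspaces of the kind just described. Taking complements preserves ties and nonzero principal angles. It negates $\|W^Ta\|^2-\|W^Tb\|^2$, because $\|a\|=\|b\|$. □

The last claim says that a single nearest neighbor decision, for a query at the origin, is reversed Ω(dν) times. These reversals survive sufficiently small perturbations of $X$ and $L$, because Eq. (4) is continuous and the optimal subspace is unique at each $\gamma(t_h)$.

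The example is a worst case. Its competing subspaces have very close objective values, and the given graph need not be a neighborhood graph of the constructed data.

## 5 Upper Bounds on the Solution Path

Let $H$ be a symmetric matrix with eigenvalues $s_1\ge\dots\ge s_d$. By the Cauchy–Binet formula,

$$\Delta_h(H):=\det\big(Tr\,H^{a+b}\big)_{0\le a,b<h}=\sum_{|J|=h}\ \prod_{i<j\in J}(s_i-s_j)^2.\tag{12}$$

So $\Delta_h(H)\ge0$, and it is positive exactly when $H$ has at least h distinct eigenvalues.

We also use the following fact. If a continuous family of symmetric matrices on a connected set has a constant number of distinct eigenvalues, then the set $\{i:s_i=s_{i+1}\}$ is constant. The reason is that strict inequalities persist locally and their number is fixed.

### 5.1 A Matching Bound for Whitened Data

**Theorem 4.** *Suppose that $X$ is whitened, or that $m=1$ and $X$ has rank d. Then the path has at most $(d-1)\nu$ breaks.*

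**Proof:** If $m=1$, Eq. (4) depends only on the line spanned by $X^TW$. Replacing $X$ by $(XX^T)^{-1/2}X$ therefore preserves the ties. So let $X$ be whitened. Then

$$S(\rho)=\sum_{j=1}^k\frac{S_j}{\mu_j-\rho},\qquad\mathrm{rank}\,S_j\le\min(n_j,d).$$

Let h be the largest index for which the rational function $\Delta(\rho)=\Delta_h(S(\rho))$ is not identically zero.

Consider real $\rho$ near $\mu_j$. By Weyl's inequalities, at most $\min(n_j,d)$ eigenvalues of $S(\rho)$ are unbounded, and these are $O(1/|\rho-\mu_j|)$. By Eq. (12), the pole of $\Delta$ at $\mu_j$ has order at most $2(d-1)\min(n_j,d)$.

There are no other poles, including at infinity. So $\Delta$ has at most $2(d-1)\nu$ zeros, counted with multiplicity. Its real zeros have even order, so there are at most $(d-1)\nu$ of them.

An interval free of zeros either consists entirely of ties or contains none. Since the set of ties is closed, every break contains a zero, unless the only break is the whole parameter range. □

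### 5.2 Zeros of Sums over the Spectrum

For general data, the path is defined by setting a sum of m eigenvalues to zero. Eliminating the eigenvalues would give an exponential bound, which the next lemma avoids.

We use two classical facts. Analytic functions on an interval are linearly independent exactly when their Wronskian is not identically zero. If none of the Wronskians $\mathrm{Wr}(f_1,\dots,f_j)$, $1\le j\le q$, has a zero in an interval, then every nontrivial combination of $f_1,\dots,f_q$ has at most $q-1$ zeros there (Pólya [14]).

**Lemma 4.** *Let $H(z)$ and $E(z)$ be symmetric d × d matrices whose entries are real polynomials in $z=(\rho,\sigma)$ of degree at most $\delta$, where $\delta\geq1$. Let $\sigma(\rho)$ be analytic on an open interval. Suppose that on its graph*

- *a real polynomial $Z$ of degree at most $\zeta$ satisfies $Z=0$ and $Z_\sigma\ne0$;*
- *$H$ has a constant number of distinct eigenvalues.*

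*Let $P_i$ be the projector onto the whole eigenspace of $s_i$, and let $f_i=Tr(EP_i)$ along the graph. Then every real linear combination of $f_1,\dots,f_d$ either vanishes identically or has $O(d^4\zeta(\zeta+\delta d^2))$ zeros.*

**Proof:** We may replace $Z$ by an irreducible factor that vanishes on the graph. In this proof, degrees are weighted: $\rho$ and $\sigma$ have weight 1, and variables that stand for eigenvalues have weight $\delta$. Put $e=\zeta+\delta d^2$.

*Step 1: one formula for the derivatives of all $f_i$.* Let h be the number of distinct eigenvalues. Let $\chi(z,s)$ be the determinant with rows $(Tr\,H^a,\dots,Tr\,H^{a+h})$ for $0\le a<h$, and with last row $(1,s,\dots,s^h)$. It has degree at most $\delta h^2$.

On the graph, the leading coefficient of $\chi$ in $s$ is $\Delta_h(H)\ne0$. It vanishes at each eigenvalue, since all $h+1$ rows then lie in the span of the h distinct vectors $(1,s_i,\dots,s_i^h)$. So the distinct eigenvalues are simple roots of $\chi$, and they are analytic in $\rho$.

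Let $\tilde\chi(z,x,s)=(\chi(z,x)-\chi(z,s))/(x-s)$. Lagrange interpolation gives

$$P_i=\tilde\chi(z,H,s_i)/\chi_s(z,s_i).$$

Put $U=Z_\sigma\chi_s$. Then $U(z,s_i)$ never vanishes, and $f_i=R_0(z,s_i)/U(z,s_i)$ for a polynomial $R_0$ of degree at most $e$.

By implicit differentiation, the operator $U\frac d{d\rho}$ acts along every curve $(\rho,\sigma(\rho),s_i(\rho))$ as the same polynomial vector field

$$\mathcal D=Z_\sigma\chi_s\,\partial_\rho-Z_\rho\chi_s\,\partial_\sigma+(Z_\rho\chi_\sigma-Z_\sigma\chi_\rho)\,\partial_s.$$

This field raises degrees by at most $e$. Define $R_{a+1}=U\,\mathcal DR_a-(2a+1)R_a\,\mathcal DU$. By induction,

$$f_i^{(a)}=\frac{R_a(z,s_i)}{U(z,s_i)^{2a+1}},\qquad\deg R_a\le(2a+1)e.\tag{13}$$

*Step 2: averaging over orderings.* Let q be the dimension of the span of the $f_i$. We may assume $q\ge1$. Define

$$\Psi(z,x_1,\dots,x_q)=\prod_{j=1}^q\det\Big(R_a(z,x_b)\,U(z,x_b)^{2(q-a)}\Big)_{0\le a<j,\ 1\le b\le j}.$$

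Its degree is $O(d^3e)$. For a permutation $\pi$ of $\{1,\dots,d\}$, let $\Psi_\pi(\rho)=\Psi(z,s_{\pi(1)},\dots,s_{\pi(q)})$ along the graph.

By Eq. (13), $\Psi_\pi$ equals $\prod_{j\le q}\mathrm{Wr}(f_{\pi(1)},\dots,f_{\pi(j)})$ times a function without zeros. So $\Psi_\pi\not\equiv0$ exactly when $f_{\pi(1)},\dots,f_{\pi(q)}$ is a basis of the span. Call such permutations *good*, and let $g\ge1$ be their number.

The product of the good $\Psi_\pi$ equals the g-th elementary symmetric function of all $d!$ functions $\Psi_\pi$, because the others vanish identically. The latter expression is a polynomial in $z,s_1,\dots,s_d$ that is symmetric in the $s_i$.

The j-th elementary symmetric function of the $s_i$ is a polynomial in $z$ of degree at most $j\delta$. Hence the product of the good $\Psi_\pi$ is the restriction to the graph of a polynomial in $z$ of degree at most $g\deg\Psi$.

This polynomial does not vanish identically on the graph, so it is coprime to $Z$. By Bézout's theorem it has at most $g\zeta\deg\Psi$ zeros on the graph, counted with multiplicity. Therefore **some** good $\Psi_\pi$ has at most $\zeta\deg\Psi$ zeros.

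*Step 3: counting.* These zeros cut the interval into $O(d^3\zeta e)$ pieces. On each piece, Pólya's theorem applies to the basis given by $\pi$. So every nonzero element of the span has fewer than d zeros on each piece. Adding the cut points gives the claim. □

### 5.3 A Polynomial Bound for General Data

**Theorem 5.** *Let $X$ have rank d, and let $1\le m<d$.*

*(a) The path has $O(k^5d^{19})$ breaks.*

*(b) Suppose that $X$ is whitened, and let $E$ be a fixed symmetric matrix. Then $(\gamma_0,\infty)$ splits into $O(k^2d^8)$ points and intervals such that each either consists of ties, or contains no tie and has $Tr(W^TEW)$ of constant sign at the optimum.*

**Proof:** (a) Let

$$H(\rho,\sigma)=\prod_{j=1}^k(\mu_j-\rho)\cdot\big(S(\rho)-\sigma XX^T\big).$$

Its entries are polynomials of degree at most $\delta=k+1$, and the scalar factor is positive for $\rho<\mu_1$. By Lemma 1, the curve $\sigma=G(\rho)$ is the zero set of $f=s_1+\dots+s_m$ in this half-plane. The ties are the points of the curve where $s_m=s_{m+1}$.

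Let $Z$ be the square-free part of the product of those $\Delta_h(H)$ that are not identically zero. Its degree is at most $\zeta=\delta d^3$. Remove the $O(\zeta^2)$ values of $\rho$ at which the leading coefficient or the discriminant of $Z$ with respect to $\sigma$ vanishes. If $Z$ does not involve $\sigma$, remove its roots.

Over each remaining interval, the zero set of $Z$ consists of at most $\zeta$ disjoint analytic graphs, on which $Z_\sigma\ne0$. No two irreducible factors of $Z$ vanish at the same point of such a graph. So each factor vanishes either everywhere or nowhere on it. Hence the number of distinct eigenvalues of $H$ is constant on each graph and on each band complementary to the graphs. So is the truth of $s_m=s_{m+1}$.

On each graph, apply Lemma 4 with $E=H$. The multiplicities are constant, so $f$ is a linear combination of the $f_i$. Thus, over the given interval, the curve $\sigma=G(\rho)$ either coincides with the graph or meets it $O(d^4\zeta^2)$ times.

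There are $O(\zeta^3)$ graphs in total. After removing $O(d^4\zeta^5)$ further values of $\rho$, each piece of the continuous curve lies in one graph or one band. Such a piece either consists of ties or contains none. This proves (a).

(b) By the proof of Theorem 4, at most $(d-1)\nu\le kd^2$ points cut $(-\infty,\mu_1)$ into intervals on which $S(\rho)$ has a constant number of distinct eigenvalues. On an interval without ties, the optimal projector $WW^T$ is a fixed linear combination of the eigenprojectors of $H(\rho,0)$. By Lemma 4 with $Z=\sigma$, the function $Tr(EWW^T)$ either vanishes identically there or has $O(kd^6)$ zeros. □

We have not tried to optimize these exponents. In part (b), the choice $E=(a-b)(a-b)^T-(a-c)(a-c)^T$ compares two projected distances. So for whitened training data and any N points, varying γ outside the ties produces only $O(N^3k^2d^8)$ different nearest neighbor orderings, whatever the reduced dimension.

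## 6 Consequence for the Published Experiments

In [11, Sect. 6], every class has the same number $n_0$ of training points. The edge weight is 1 within a class and −1 between classes, and there are no self-loops. Let $\Pi$ be the orthogonal projector onto the vectors that are constant on each class. The affinity matrix is $2n_0\Pi-\mathbf 1\mathbf 1^T-I$, and every degree equals $2n_0-n-1$. Thus

$$L=(2n_0-n)I-2n_0\Pi+\mathbf 1\mathbf 1^T.\tag{14}$$

The degrees are negative. So of the two choices of $Q$ in [11], only $Q=I$ makes $L_q$ positive semi-definite, as their algorithm requires. On $\mathbf 1^\perp$, the matrix (14) has just two eigenvalues, $-n$ and $2n_0-n$.

**Corollary 1.** *For the graph (14), any training data whose class means are not all equal, any m and any $\gamma>0$, FLGPP and TLPP have exactly the same optimal projections.*

**Proof:** By Theorem 1(a), it suffices to show that no $W$ with $X^TW=0$ is optimal for FLGPP. Such a $W$ has $\phi_\gamma(W)=\mu_1+\gamma$. Since the class means differ, some other $W$ has $r(W)<\mu_2$. For that $W$, Eq. (7) gives $\phi_\gamma(W)<\min(\mu_2,\mu_1+\gamma)$. □

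Table 2 of [11] reports that FLGPP exceeds TLPP by 0.11 to 1.23 percentage points. Under the stated protocol, these differences cannot come from the flexible objective. They may come from different choices among tied optima, from inexact optimization, or from implementation details that are not described. We have not rerun the experiments. The corollary does not concern the larger gains reported over LDA, LPP and shift-invariant LPP.

## 7 Conclusion

In this paper, we determined how the Laplacian spectrum limits the effect of flexibility in FLGPP with unweighted variance. With at most two distinct nontrivial eigenvalues, no choice of γ changes the optimal projections. When ν ≥ 6d, the worst-case path on whitened data has Θ(dν) breaks, for every such graph and every reduced dimension. For arbitrary full-rank data the number of breaks remains polynomial. Its exact order for unwhitened data with m > 1 is open, as is the case of degree-weighted variance on irregular graphs.
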